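# THE MEMORY COST OF AN UNKNOWN BUDGET IN ONLINE DERIVATIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive finite-difference estimators attain the optimal order of mean square error (MSE) without knowing the simulation budget. We show that this equivalence between online and offline estimation fails when memory is limited. We count the states that a procedure can carry between steps, with the step index given for free, and consider the worst-case MSE over univariate functions with three bounded derivatives and independent outputs of bounded variance. An MSE of order $n^{-2/3}$ takes $\Theta(n^{1/2})$ states if the budget $n$ is known and $\Theta(n^{5/6})$ states if it is not. A rounded version of the recursion of Duplay, Lam, and Zhang attains the latter bound. With $O(n^{1/2})$ states, not knowing the budget therefore worsens the MSE by a power of $n$. We also find the entire memory-accuracy tradeoff exponent for a known budget and for data-dependent interruptions, and give the corresponding results for two bounded derivatives.

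## 1 INTRODUCTION

Suppose that a simulator, run at an input $x\in[-1,1]$, returns an output $Y(x)$ with mean $f(x)$, and that we want to estimate $\theta=f'(0)$. If $f$ has $k=2$ or $k=3$ bounded derivatives, the usual building blocks are the forward and central differences

$$Z(\delta)=\frac{Y(\delta)-Y(0)}{\delta}\quad(k=2),\qquad Z(\delta)=\frac{Y(\delta)-Y(-\delta)}{2\delta}\quad(k=3).\tag{1}$$

Averaging $n$ copies, with $\delta$ of order $n^{-1/(2k)}$, gives an MSE of order $n^{-1/2}$ and $n^{-2/3}$ respectively.

This choice of $\delta$ requires the budget $n$. Duplay et al. (2018) remove that requirement with a recursion that stores only its current estimate and has the same MSE order whenever it is stopped. Their result has two attractions, namely that the budget need not be known and that very little is stored. The first alone could be had by restarting an offline scheme with doubling budgets, but one must then keep the old estimate while computing the new one.

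This paper asks how far the two can be achieved together. Our main contribution is a lower bound on the memory of every online procedure, including nonlinear and randomized ones that choose their inputs adaptively. Memory is the number of states carried between steps, the step index is free, and the MSE is the worst case under Assumptions 1 and 2 below. For $k=3$, an online MSE of order $n^{-2/3}$ needs $\frac56\log_2n-O(1)$ bits. The recursion of Duplay et al., with randomized rounding, uses $\frac56\log_2n+O(1)$ bits, so it cannot be improved by more than a constant number of bits. We then construct an offline estimator with the same MSE order and only $\frac12\log_2n+O(1)$ bits, which is also optimal. With that much memory, no online procedure has MSE $O(n^{-\rho})$ for any $\rho>4/7$.

The reason is that an estimator needs some states to hold its answer and others to accumulate a weak signal. Offline, it can find the least significant digit first, and the two counts add. Online, the state must display an accurate answer at all times. Only a small fraction of the states is then usable for a typical $\theta$, and the two counts multiply.

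Recursive estimators of this kind go back to Glynn and Whitt (1992). Lam et al. (2019) optimize their constants, Lam et al. (2020) prove minimax bounds for central differences, and Li et al. (2026) study pilot calibration of $\delta$. These works concern accuracy without a memory constraint. Finite-memory inference with time-varying rules appears in Cover (1969). See Berg et al. (2024) for a survey of finite-memory inference, and Wu et al. (2026) for streaming Gaussian mean estimation under a state budget.

The work closest to our methods is Braverman et al. (2021). They show that detecting a coin bias $n^{-c}$ from $n$ tosses changes from needing logarithmically many to polynomially many states at $c=1/3$. The cube root in our Lemma 1 reflects the same threshold. We need a version that counts only a chosen subset of the states, and we prove it by a martingale argument. Our upper bounds borrow their idea of recursion without a stack, the digit-by-digit reconstruction in the phase estimation of Kitaev (1995), and randomized rounding as used in low-precision computing (e.g., Gupta et al. 2015). We know of no earlier separation in rate between known and unknown budgets in derivative estimation.

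We treat a single input and do not use common random numbers. At slower-than-optimal MSE rates, our online bounds match when the interruption may depend on the outputs. If it is deterministic, they leave a gap at some of these rates.

Section 2 describes the procedures, Section 3 proves the bounds, and Section 4 compares the resulting rates.

## 2 PROCEDURES

A *procedure* has a state $M_t$ in a finite set that may depend on $t$, with a single initial state $M_0$. In step $t\ge1$ it draws fresh randomness $U_t$ and picks two inputs in $[-1,1]$ as a function of $(t,M_{t-1},U_t)$. It simulates once at each input, and computes $M_t$ from $(t,M_{t-1},U_t)$ and the two outputs. Its estimate is $\theta_t=G_t(M_t)$. All these maps are arbitrary measurable functions, so computation within a step is unrestricted. Let $S_n$ be the largest size of the state set up to time $n$.

An *online* procedure is one infinite sequence of such rules. In an *offline* procedure all the rules may depend on $n$, and only $\theta_n$ is assessed.

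We write $\{y\}$ for the fractional part of $y$ and $\|y\|$ for its distance to the nearest integer. The randomized rounding $\mathrm{rd}(y)$ equals $\lfloor y\rfloor+1$ with probability $\{y\}$ and $\lfloor y\rfloor$ otherwise. It has mean $y$ and variance at most $1/4$. Our first algorithm is the recursion of Duplay et al. with step size $1/t$, kept on a grid.

**Algorithm 1** Rounded iterative finite-difference (online).

1. Set $\theta_0\leftarrow0$.
2. For $t=1,2,\ldots$:
   - Set $\delta_t\leftarrow t^{-1/(2k)}$ and $h_t\leftarrow1/\lceil t^{1-1/(2k)}\rceil$.
   - Let $y$ be the projection of $(1-1/t)\theta_{t-1}+Z(\delta_t)/t$ onto $[-1,1]$.
   - Set $\theta_t\leftarrow h_t\,\mathrm{rd}(y/h_t)$.

The other two algorithms work with binary digits. For an integer $\ell\ge1$, put

$$I=(k-1)\ell,\qquad\Gamma=2^{k\ell},\qquad\mu_\ell=EZ(2^{-\ell})/20.$$

They call a routine $\mathrm{PHASE}(\ell,i,j)$, where $0\le i\le I$ and $j\ge1$. It consumes fresh copies of $Z(2^{-\ell})$ and returns a multiple $\phi$ of $2^{-9}$. The call *succeeds* if $\|\phi-2^i\mu_\ell\|\le1/16$, which happens with probability at least $1-8^{-j}$. The routine is constructed in Section 3.2. It has a parameter $\omega\in(0,1]$ that trades states against steps.

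**Algorithm 2** Least significant digit first (offline).

1. Choose $\ell$ from the budget, and set $y\leftarrow0$.
2. For $j=1,\ldots,I+1$, do the following by the time sharing of Lemma 2:
   - Set $\phi\leftarrow\mathrm{PHASE}(\ell,I+1-j,j)$.
   - Replace $y$ by whichever of $y/2$ and $(y+1)/2$ is nearer to $\phi$ modulo 1.
3. Output 20 times the representative of $y$ modulo 1 in $[-1/2,1/2)$.

**Algorithm 3** Most significant digit first (online).

1. Set $y\leftarrow0$. The estimate at every step is $20y$.
2. For epochs $\ell=1,2,\ldots$, and within each epoch for $i=0,\ldots,I$:
   - Set $\phi\leftarrow\mathrm{PHASE}(\ell,i,I)$, keeping $y$ in memory.
   - Let $y'$ be the point of $2^{-i}(\phi+\mathbb Z)$ nearest to $y$.
   - Project $y$ onto $[y'-2^{-i-4},\,y'+2^{-i-4}]$ and then onto $[-1/8,1/8]$.

Ties are broken arbitrarily. A procedure may also idle, by discarding the outputs of a step.

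## 3 THEORETICAL GUARANTEES AND ANALYSIS

Fix $k\in\{2,3\}$. We use the smoothness and variance conditions of Duplay et al., with the bounds normalized to one.

**Assumption 1** The function $f$ is $k$ times continuously differentiable on $[-1,1]$, with $|f^{(j)}|\le1$ for $1\le j\le k$.

**Assumption 2** Given the past and the chosen inputs, the two outputs of a step are independent. The law of $Y(x)$ depends only on $x$, and has mean $f(x)$ and variance at most 1.

By the mean value theorem and Taylor's theorem, the differences in (1) satisfy, for $0<\delta\le1$,

$$|EZ(\delta)|\le1,\qquad|EZ(\delta)-\theta|\le\delta^{k-1},\qquad\mathrm{Var}\,Z(\delta)\le2/\delta^2.\tag{2}$$

We consider two risks,

$$R_n=\sup E(\theta_n-\theta)^2,\qquad\bar R_n=\sup\,\sup_\tau E(\theta_\tau-\theta)^2.$$

The unlabeled suprema are over all models satisfying Assumptions 1 and 2, and $\tau$ ranges over stopping times of the run with values in $\{n,\ldots,2n\}$. Thus $R_n$ is the worst-case form of the criterion of Duplay et al., while $\bar R_n\ge R_n$ also covers interruptions that depend on the outputs.

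Let $q=k/(k-1)$ and $a^*=1/(2q)$, so that the usual MSE order is $n^{-2a^*}$. For $0<a\le a^*$, define

$$b=\max\{0,\,3qa-1\}.$$

Note that $b=1/2$ when $a=a^*$.

### 3.1 Lower Bounds

**Theorem 1 (Necessary memory)** Let $0<a\le a^*$. With the risks taken under Assumptions 1 and 2:

1. An offline procedure with $R_n=O(n^{-2a})$ has $S_n=\Omega(n^a+n^b)$.
2. An online procedure with $R_n=O(n^{-2a})$ has $S_n=\Omega(n^{(4q+1)a-3/2})$. For $a=a^*$, this is $\Omega(n^{a^*+1/2})$.
3. An online procedure with $\bar R_n=O(n^{-2a})$ has $S_n=\Omega(n^{a+b})$.

These bounds hold even if the noise is known to be standard normal.

The proof rests on a bound for how strongly a decision can respond to a small change in $f$. A *node* is a pair $(t,m)$, where $0\le t<n$ and $m$ is a state at time $t$.

**Lemma 1** Run a procedure for $n$ steps on $f_u=f+ug$ with standard normal noise, where $|g|\le\beta$. Let $H\in\{0,1\}$ be a function of $M_n$, and let $\pi(u)=E_uH$. Let $A$ be any set of nodes. Let $N_u$ be the expected number of visits to nodes outside $A$ from which $H=1$ has positive probability. Then

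$$|\pi'(u)|\le2\beta\left(|A|^{1/3}+N_u^{1/2}\right).$$

*Proof.* All expectations are under $f_u$. Let $\mathcal F_t$ be the full history through step $t$. Write $x_{t,i}$ and $Y_{t,i}$ for the inputs and outputs, and put

$$\xi_t=\sum_{i=1}^2g(x_{t,i})\big(Y_{t,i}-f_u(x_{t,i})\big).$$

The likelihood ratio of $u+h$ to $u$ is $\exp\big(h\sum_t\xi_t-\frac{h^2}2\sum_{t,i}g(x_{t,i})^2\big)$. Since $g$ is bounded and the residuals are normal, we may differentiate under the expectation to get $\pi'(u)=\sum_tE[H\xi_t]$. Given $\mathcal F_{t-1}$ and $U_t$, the variable $\xi_t$ is centered normal with variance at most $2\beta^2$. Its conditional $L_2$ and $L_3$ norms are therefore at most $2\beta$.

The martingale $V_t=E[H\mid\mathcal F_t]$ takes values in $[0,1]$, and $V_t$ is a function of $M_t$ by the Markov property. With $D_t=V_t-V_{t-1}$, we have $E[H\xi_t]=E[V_t\xi_t]=E[D_t\xi_t]$. For a node $v=(t-1,m)$ visited with probability $p_v>0$, let $E_v$ denote expectation given $M_{t-1}=m$. Put $\alpha_v=E_v|D_t|$ and $\sigma_v^2=E_vD_t^2$. Then

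$$|\pi'(u)|\le\sum_vp_vE_v|D_t\xi_t|,\qquad\sum_vp_v\sigma_v^2=\mathrm{Var}\,H\le1.\tag{3}$$

Now take an independent copy of the run, marked with primes. By Jensen's inequality,

$$E\big[\,|V_t-V_t'|\;\big|\;M_{t-1},M_{t-1}'\big]\ge|V_{t-1}-V_{t-1}'|.$$

If both runs are at $v$, which has probability $p_v^2$, the right side is zero. The left side is then the mean of $|D_t-D_t'|$. This is at least $\alpha_v$, because $D_t'$ is conditionally centered and independent of $D_t$. Taking expectations and summing over $t$ gives

$$\sum_vp_v^2\alpha_v\le E|V_n-V_n'|\le1.\tag{4}$$

Hölder's inequality, applied to $|D_t|^{1/3}\cdot|D_t|^{2/3}\cdot|\xi_t|$, gives $E_v|D_t\xi_t|\le2\beta(\alpha_v\sigma_v^2)^{1/3}$. By Hölder's inequality again, with (3) and (4), the nodes in $A$ contribute at most

$$2\beta\sum_{v\in A}(p_v^2\alpha_v)^{1/3}(p_v\sigma_v^2)^{1/3}\le2\beta|A|^{1/3}$$

to the first sum in (3). Nodes from which $H=1$ has probability zero have $\sigma_v=0$ and contribute nothing. By the Cauchy-Schwarz inequality, the remaining nodes contribute at most $2\beta\sum p_v\sigma_v\le2\beta N_u^{1/2}$. □

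*Proof of Theorem 1.* Each risk is finite, since there are finitely many states and $|\theta|\le1$. We can therefore choose $K$ such that the risk in question is at most $K^2n^{-2a}$ for every $n\ge1$. Put $\epsilon=Kn^{-a}$, and take $n$ so large that $\delta=(8\epsilon)^{1/(k-1)}\le1$. The functions

$$f_{z,u}(x)=zx+\frac u2\,\delta^k\sin(x/\delta),\qquad|z|\le\tfrac12,\quad0\le u\le1,$$

satisfy Assumption 1 and have $\theta=z+4u\epsilon$. For fixed $z$, Lemma 1 applies with $\beta=(8\epsilon)^q/2$.

Take $H=\mathbf 1\{\theta_n>z+2\epsilon\}$. Markov's inequality gives $\pi(0)\le1/4$ and $\pi(1)\ge3/4$. Whenever $\pi(1)-\pi(0)\ge1/4$, the mean value theorem and Lemma 1 give

$$|A|^{1/3}+\sup_{0\le u\le1}N_u^{1/2}\ge\frac1{8\beta}=c\,n^{qa},\tag{5}$$

where $c>0$ depends only on $K$ and $k$.

*Part 1.* Taking $A$ to be all nodes gives $nS_n\ge c^3n^{3qa}$. Moreover, $\theta_n$ has at most $S_n$ possible values, so some $z\in[-1/2,1/2]$ is at distance at least $1/(4S_n)$ from all of them. The risk at $f_{z,0}$ then gives $S_n\ge1/(4\epsilon)$. These two bounds prove Part 1.

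For the online bounds, choose radii $r_1,\ldots,r_{n-1}\ge8\epsilon$. Let $A_z$ consist of the initial node and the nodes $(t,m)$ with $t\ge1$ and $|G_t(m)-z|\le r_t$. A node at time $t\ge1$ belongs to $A_z$ for a set of $z$ of length at most $2r_t$. Averaging over $z\in[-1/2,1/2]$, we can fix $z$ such that

$$|A_z|\le1+2S_n\sum_{t=1}^{n-1}r_t.\tag{6}$$

Since $|\theta-z|\le4\epsilon$ for every $u$, a visit outside $A_z$ at time $t$ implies $|\theta_t-\theta|>r_t/2$.

*Part 2.* Take $r_t=\kappa Kt^{-a}$ with $\kappa=\max\{8,4/c\}\,n^{1/2-qa}$. Here $\kappa\ge8$ because $qa\le1/2$. At each time, the run is outside $A_z$ with probability at most $4/\kappa^2$. Hence $N_u^{1/2}\le2\sqrt n/\kappa\le cn^{qa}/2$. By (5) and (6),

$$(c/2)^3n^{3qa}\le|A_z|\le1+O\big(S_n\kappa\,n^{1-a}\big)=1+O\big(S_n\,n^{3/2-(q+1)a}\big),$$

which proves Part 2.

*Part 3.* Take $r_t=16\epsilon\sqrt{n/t}$. For each $j\ge0$ with $2^j<n$, let $\tau_j$ be the first time $t\in[2^j,2^{j+1}]$, $t<n$, at which the run is outside $A_z$. Set $\tau_j=2^{j+1}$ if there is none. If there is such a time, then $(\theta_{\tau_j}-\theta)^2>32\epsilon^2n/2^j$. The bound on $\bar R_{2^j}$ shows that this has probability at most $(2^j/n)^{1-2a}/32$. As $1-2a\ge1/3$, the probability of ever leaving $A_z$ is at most

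$$\frac1{32\,(1-2^{-1/3})}<\frac14.$$

Modify the procedure so that, instead of entering a node outside $A_z$, it enters an absorbing state with $H=0$. The modified procedure has $\pi(0)\le1/4$, $\pi(1)\ge1/2$ and $N_u=0$. By (5) and (6),

$$c^3n^{3qa}\le|A_z|\le1+64K\,S_n\,n^{1-a}.$$

Thus $S_n=\Omega(n^{a+3qa-1})$. Part 1 also applies to online procedures and gives $S_n=\Omega(n^a)$. Together these prove Part 3. □

### 3.2 Matching Upper Bounds

**Theorem 2 (Sufficient memory)** With the risks taken under Assumptions 1 and 2:

1. Algorithm 1 has $\bar R_n=O(n^{-2a^*})$ and $S_n=O(n^{a^*+1/2})$.
2. Algorithm 2 can be tuned to have $R_n=O(n^{-2a^*})$ and $S_n=O(n^{1/2})$.
3. Let $0<a<a^*$ and $\gamma>0$. Algorithm 2 can be tuned to have $R_n=O(n^{-2a})$ and $S_n=O(n^a+n^{b+\gamma})$. Algorithm 3 can be tuned to have $\bar R_n=O(n^{-2a})$ and $S_n=O(n^{a+b+\gamma})$.

We first construct PHASE. A *routine* is a procedure with a fixed number of steps, each of which reads one member of an i.i.d. sequence. The next lemma lets the step index stand in for a stored value while a routine runs.

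**Lemma 2 (Time sharing)** Suppose that a register holds one of $B$ values, and that a routine uses $W$ states and $T$ steps. Consider replacing the register by a possibly randomized function, with $B'$ possible values, of its content and a fresh output of the routine. This can be done with $B+B'+W$ states in $BT$ steps.

*Proof.* Assign a slot of $T$ steps to each old value. The procedure idles in a state recording its old value until the corresponding slot begins. It then runs the routine without storing that value, which is determined by the step index. In the last step of the slot it moves to a state recording the new value, and it idles there until all slots have ended. □

**Lemma 3** Fix an integer $J\ge1$. Let $\lambda\ge1$ and $w\ge2$ be powers of two with $8\lambda\le w^J$. Let $j\ge1$ and $L=j+\log_2(1+\lambda/w)$. There is a routine with

$$O\big(L\min\{w,\lambda\}\big)\text{ states}\qquad\text{and}\qquad O\big(L^{2J}(\lambda^2+\lambda^3/w)\big)\text{ steps}$$

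that, on i.i.d. copies of any $X$ with $EX^2\le1/100$, returns a multiple $\phi$ of $2^{-9}$ with $P(\|\phi-\lambda EX\|>1/16)\le8^{-j}$. The implied constants depend only on $J$.

*Proof.* Write $8\lambda=B_1\cdots B_d$, where $d\le J$, each $B_i$ is a power of two in $[2,w]$, and $B_1=\min\{w,8\lambda\}$. Put

$$\lambda_0=1/8,\qquad\lambda_i=B_i\lambda_{i-1},\qquad\nu_i=\lambda_iE\big[X\mathbf 1\{|X|\le\lambda_i\}\big].$$

Let $\Lambda$ be a positive multiple of 16, to be chosen below. We define routines $\mathcal A_i$ whose outputs $\phi_i$ estimate $\nu_i$ modulo 1. The base case $\mathcal A_0$ reads one $X$ and returns $\lambda_0X\mathbf 1\{|X|\le\lambda_0\}$, which is used within the same step. For $i\ge1$, writing $B=B_i$, the routine $\mathcal A_i$ does the following.

1. Call $\mathcal A_{i-1}$ once, and choose $s\in\{0,1/2\}$ so that $\{\phi_{i-1}+s\}\in[1/4,3/4]$. Start a counter modulo $B\Lambda$ at zero.
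2. Repeat $B^2\Lambda$ times: call $\mathcal A_{i-1}$ afresh, and add 1 to the counter with probability $\{\phi_{i-1}+s\}$.
3. Repeat $\lambda_i^2\Lambda$ times: read a fresh $X$, and add $\mathrm{rd}(X/\lambda_{i-1})$ if $\lambda_{i-1}<|X|\le\lambda_i$.
4. Return the counter divided by $B\Lambda$.

*Accuracy.* Let $e_i\in[-1/2,1/2)$ represent $\phi_i-\nu_i$ modulo 1, and put

$$\eta_i=\max\big\{P(|e_i|>1/20),\ |Ee_i|\big\}.$$

Since $e_0$ is centered and $|e_0|\le1/32$, we have $\eta_0=0$. With $\zeta=2e^{-\Lambda/8000}$, we claim that

$$2B_i\eta_{i-1}\le1/40\quad\Longrightarrow\quad\eta_i\le3B_i\eta_{i-1}+\zeta.\tag{7}$$

The first call has error at most $1/20$ with probability at least $1-\eta_{i-1}$. Condition on such an outcome, so that $p=\{\nu_{i-1}+s\}\in[1/5,4/5]$. In each later call, $\{\phi_{i-1}+s\}$ equals $p+e_{i-1}$ if $|e_{i-1}|\le1/20$, and differs from it by at most 1 otherwise. The increments in item 2 therefore have mean within $2\eta_{i-1}$ of $p$.

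Let $Q$ be the sum of all increments, without modular reduction, divided by $B\Lambda$. The contribution of item 2 to $EQ$ is within $2B\eta_{i-1}$ of $Bp$, and $Bp\equiv B\nu_{i-1}\pmod1$ because $B$ is even. Item 3 contributes exactly $\nu_i-B\nu_{i-1}$. Hence $|EQ-\tilde\nu|\le2B\eta_{i-1}\le1/40$ for some $\tilde\nu\equiv\nu_i\pmod1$.

The increments are independent and at most $B$ in absolute value. Since $|\mathrm{rd}(y)|\le2|y|$ for $|y|>1$, their variances sum to at most $B^2\Lambda/4+4B^2\Lambda EX^2\le B^2\Lambda$. Thus $\mathrm{Var}\,Q\le1/16$, and Bernstein's inequality shows that the event $\mathcal E=\{|Q-EQ|>1/40\}$ has probability at most $2e^{-\Lambda/4000}\le\zeta$. Outside $\mathcal E$ we have $e_i=Q-\tilde\nu$ and $|e_i|\le1/20$. By the Cauchy-Schwarz inequality,

$$|Ee_i-E(Q-\tilde\nu)|\le E\big[(\tfrac12+|Q-\tilde\nu|)\mathbf 1_{\mathcal E}\big]\le\big(\tfrac12+\tfrac1{40}+\tfrac14\big)P(\mathcal E)^{1/2}\le\zeta.$$

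Removing the conditioning adds at most $\eta_{i-1}$ to either quantity in the definition of $\eta_i$. This proves (7).

We have $B_2\cdots B_d\le8(1+\lambda/w)$. Choose $\Lambda=O(L)$ such that $4^J\cdot8(1+\lambda/w)\,\zeta\le8^{-j}/80$. By induction, the condition in (7) holds at every level and $\eta_i\le4^{i-1}B_2\cdots B_i\,\zeta$. In particular $\eta_d\le8^{-j}$. Also $\lambda_d=\lambda$, and

$$|\nu_d-\lambda EX|\le\lambda E\big[|X|\mathbf 1\{|X|>\lambda\}\big]\le EX^2\le1/100.$$

Let $\phi$ be the multiple of $2^{-9}$ nearest to $\phi_d$. It has the required accuracy because $1/20+1/100+2^{-10}<1/16$.

*Resources.* Let $W_i$ and $T_i$ count the states and steps of $\mathcal A_i$. Its register, consisting of $s$ and the counter, has $2B_i\Lambda$ values. So $W_1\le2B_1\Lambda$ and $T_1=O(B_1^2\Lambda)$. For $i\ge2$, we make the calls through Lemma 2, which gives

$$W_i\le W_{i-1}+4B_i\Lambda,\qquad T_i\le2B_i\Lambda(1+B_i^2\Lambda)T_{i-1}+\lambda_i^2\Lambda.$$

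Using $B_i\le B_1\le8\lambda_i$, we obtain $W_d=O(\Lambda B_1)$ and, by induction, $T_i=O(\Lambda^{2i}\lambda_i^3/B_1)$. These are the stated bounds. □

We define $\mathrm{PHASE}(\ell,i,j)$ to be this routine with

$$X=2^{-\ell}Z(2^{-\ell})/20,\qquad\lambda=2^{i+\ell}\le\Gamma,\qquad w=8\cdot2^{\lceil\omega k\ell\rceil},\qquad J=\lceil1/\omega\rceil.$$

Then $\lambda EX=2^i\mu_\ell$, $w=\Theta(\Gamma^\omega)$ and $8\lambda\le w^J$. By (2), $EX^2\le3/400$ and

$$|\mu_\ell|\le1/20,\qquad|20\mu_\ell-\theta|\le2^{-I}=\Gamma^{-1/q}.\tag{8}$$

*Proof of Theorem 2.* We analyze the three algorithms in turn.

*Algorithm 1.* There are $2/h_t+1=O(t^{a^*+1/2})$ states at time $t$. Let $\Delta_t=\theta_t-\theta$. Projection does not increase the error, and rounding adds at most $h_t^2/4$ to its second moment. By (2) and convexity of the square,

$$E[\Delta_t^2\mid\mathcal F_{t-1}]\le\Big(1-\frac1t\Big)\Delta_{t-1}^2+\frac{\delta_t^{2k-2}}t+\frac2{t^2\delta_t^2}+\frac{h_t^2}4\le\Big(1-\frac1t\Big)\Delta_{t-1}^2+4t^{1/k-2}.$$

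Hence $t\Delta_t^2-4\sum_{i\le t}i^{1/k-1}$ is a supermartingale starting at zero. For $n\le\tau\le2n$, optional stopping gives $nE\Delta_\tau^2\le4k(2n)^{1/k}$. Since $2a^*=1-1/k$, Part 1 follows.

*Algorithm 2.* Let $d_i=\|y-2^i\mu_\ell\|$ after round $j=I+1-i$, and let $d_{I+1}=\|2^{I+1}\mu_\ell\|$. The two candidates in that round differ by $1/2$, and one of them is at distance $d_{i+1}/2$ from $2^i\mu_\ell$ modulo 1. The selected candidate is within $1/4$ of $\phi$, so a successful call gives $d_i\le5/16$. If in addition $d_{i+1}\le5/16$, the candidate at distance $d_{i+1}/2$ is within $5/32+1/16<1/4$ of $\phi$. It is then selected, and $d_i=d_{i+1}/2$.

Let $F$ be the last round whose call fails, with $F=0$ if none does. We have shown that $d_0\le2^{F-I}$. Therefore

$$Ed_0^2\le4^{-I}\Big(1+\sum_{j\ge1}4^j8^{-j}\Big)=2\cdot4^{-I}.$$

Since $|\mu_\ell|\le1/20$, the representative of $y$ in $[-1/2,1/2)$ is within $2d_0$ of $\mu_\ell$. By (8), the MSE is $O(\Gamma^{-2/q})$.

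After round $j$, the value $y$ is one of the $2^j$ multiples of $2^{-j}$ in $[0,1)$. The call in that round has $\lambda=2^{1-j}\Gamma$. Let $L_j$ be its value of $L$. By Lemmas 2 and 3, the round uses

$$O\big(2^j+L_j\min\{\Gamma^\omega,2^{-j}\Gamma\}\big)\text{ states}\qquad\text{and}\qquad O\big(2^{-j}L_j^{2J}\,\Gamma^{3-\omega}\big)\text{ steps}.\tag{9}$$

If $\omega=1$, then $J=1$ and $L_j\le j+1$. The whole algorithm then uses $O(\Gamma)$ states and at most $C\Gamma^2$ steps, for a constant $C$. Take the largest $\ell$ with $C\Gamma^2\le n$, and idle for the remaining steps. For the finitely many $n$ too small for this, output zero. Then $\Gamma=\Theta(\sqrt n)$, which proves Part 2.

For Part 3, note that $b/(qa)=\max\{0,3-1/(qa)\}<1$. We can thus choose $\omega\in(0,1)$ with

$$b<qa\omega<b+\gamma,\qquad\text{so that}\qquad3-\omega<1/(qa).\tag{10}$$

Choose $\ell$ with $\Gamma=\Theta(n^{qa})$. Now $L_j=O(\ell)$, so by (9) the algorithm takes $O(\ell^{2J}\Gamma^{3-\omega})=o(n)$ steps. It uses $O(\Gamma^{1/q}+\ell\,\Gamma^\omega)=O(n^a+n^{b+\gamma})$ states, and its MSE is $O(n^{-2a})$.

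*Algorithm 3.* Use the same $\omega$. Epoch $\ell$ takes $O(\ell^{2J+1}\Gamma^{3-\omega})$ steps. By (10), we can pad it with idle steps to the length $\lceil C\Gamma^{1/(qa)}\rceil$, for a constant $C$. These lengths grow geometrically, so $\Gamma=\Theta(t^{qa})$ at every step $t$ of the epoch. During the epoch, $y$ is a multiple of $2^{-I-9}$ in $[-1/8,1/8]$. Storing it together with the state of PHASE takes $O(\Gamma^{1/q}\cdot\ell\,\Gamma^\omega)=O(t^{a+b+\gamma})$ states.

Call an epoch *good* if all its calls succeed. This has probability at least $1-(I+1)8^{-I}\ge1-4^{-I}$. We claim that in a good epoch $|y-\mu_\ell|$ never increases, and is at most $2^{-i-2}$ before round $i$.

The bound holds for $i=0$ whatever happened earlier, because $1/8+1/20<1/4$. Suppose that it holds before round $i$. Some point of $2^{-i}(\phi+\mathbb Z)$ is within $2^{-i-4}$ of $\mu_\ell$. That point is within $\frac5{16}2^{-i}$ of $y$, so it is $y'$. Both projection intervals therefore contain $\mu_\ell$, and the first has length $2^{-i-3}$. Thus the error does not increase and is at most $2^{-i-3}$ after the round, which proves the claim.

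If epochs $\ell-1$ and $\ell$ are both good, the claim and (8) give $|20y-\theta|=O(2^{-I})$ throughout epoch $\ell$. The window $[n,2n]$ meets a bounded number of epochs, each with $2^I=\Theta(n^a)$. So with probability $1-O(n^{-2a})$, every estimate in the window has error $O(n^{-a})$. The error is always less than 4, and hence $\bar R_n=O(n^{-2a})$. □

## 4 COMPARISON OF RATES

We now evaluate the bounds for the two schemes. All entries follow from Section 3, and no simulation is involved. Table 1 shows the number of states that is necessary and sufficient for the optimal MSE order. Its online row holds for both $R_n$ and $\bar R_n$.

Table 1: States needed for the optimal worst-case MSE order.

| | Forward ($k=2$) | Central ($k=3$) |
|---|---|---|
| MSE order | $n^{-1/2}$ | $n^{-2/3}$ |
| Offline | $\Theta(n^{1/2})$ | $\Theta(n^{1/2})$ |
| Online | $\Theta(n^{3/4})$ | $\Theta(n^{5/6})$ |

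Table 2 instead fixes the memory at $O(n^s)$ states, where $s>0$, and shows the supremum of the exponents $\rho$ for which a risk of $O(n^{-\rho})$ is attainable. The last term in each minimum is the usual limit $\rho\le1/q$. It follows from (5), whose derivation is valid for every $a>0$, by taking $A$ empty.

Table 2: Best MSE exponent with $O(n^s)$ states.

| | Forward ($k=2$) | Central ($k=3$) |
|---|---|---|
| Offline, $R_n$ | $\min\{2s,\frac{1+s}3,\frac12\}$ | $\min\{2s,\frac{4(1+s)}9,\frac23\}$ |
| Online, $\bar R_n$ | $\min\{2s,\frac{2(1+s)}7,\frac12\}$ | $\min\{2s,\frac{4(1+s)}{11},\frac23\}$ |
| Online, $R_n$ | at most $\min\{2s,\frac{3+2s}9,\frac12\}$ | at most $\min\{2s,\frac{3+2s}7,\frac23\}$ |

For example, take $k=3$ and $s=1/2$. A known budget permits the full exponent $2/3$. An unknown deterministic budget permits at most $4/7$, and under data-dependent interruptions the best exponent is exactly $6/11$. For $k=2$, the corresponding values are $1/2$, at most $4/9$, and $3/7$.

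The true exponent for the last row of Table 2 is at least the one in the row above it. We have not determined it where these two entries differ.
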